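# Reading the number of mixture components from a single posterior draw

Claude

*Autonomous unpublished manuscript*

**Abstract.** When data come from a finite mixture, the posterior number of clusters of a Dirichlet or Pitman–Yor mixture is typically inconsistent. The usual remedies change the prior, or post-process the posterior with a threshold derived from a contraction rate. We show that neither is needed. Suppose that finite mixtures are identifiable and that the kernel is continuous in Kullback–Leibler divergence. For every species sampling prior with full support, a diffuse base measure and infinitely many atoms, there is then a *fixed* functional of the mixing measure whose ordinary posterior is consistent for the number of components. For Gibbs-type priors with $0\le\sigma<1$, and smooth, strongly identifiable kernels on a compact parameter space, one explicit functional works for all these priors and kernels. It selects the longest plateau, per component, on the regularization path of a posterior draw. It also recovers the number of atoms of a finite, nondegenerate Kullback–Leibler projection when the kernel is misspecified. For well-specified Dirichlet and Pitman–Yor mixtures in the same setting, a variant recovers separated components with weights as small as $n^{-1/2+\delta}$, and the exponent $1/2$ is optimal.

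**Keywords:** Finite mixtures; Gibbs-type process; Misspecification; Posterior consistency; Regularization path

## 1 Introduction

**Motivation.** A Bayesian nonparametric mixture has infinitely many components. If the data come from $K_0$ components, it is customary to infer $K_0$ from the number $K_n$ of occupied clusters. Miller and Harrison (2014) proved that this is inconsistent for Dirichlet and Pitman–Yor mixtures. Alamichel et al. (2022) extended the result to Gibbs-type processes and to several finite-dimensional multinomial processes, and concluded that $K_n$ is the wrong summary of the posterior.

This leaves open whether a right summary exists. Ideally it would be a parameter of the model, that is, a function of the mixing measure $G$ alone. It would then have one prior distribution, updated by Bayes' rule at every sample size.

**Existing remedies.** One can change the prior. Options include a prior on the number of components (Nobile, 1994), a concentration parameter that decreases with $n$ (Ohn and Lin, 2023), and, for certain kernels with bounded support, a random concentration parameter (Ascolani et al., 2023).

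One can also keep the prior and simplify the posterior draws. The Merge-Truncate-Merge (MTM) algorithm of Guha et al. (2021) is consistent when it is given a Wasserstein contraction rate and a tuning constant. Alamichel et al. (2022) supplied a logarithmic rate for Pitman–Yor location mixtures and noted that their argument does not extend to Gibbs-type priors. They also observed that the output of MTM, plotted against the tuning constant, tends to have a plateau at $K_0$. They proposed looking for this plateau as a heuristic, which is our starting point.

**Related results.** The closest asymptotic result is due to Ascolani (2026). For Dirichlet process location mixtures, it shows that the mass beyond the first $K_0$ sticks is at most $n^{-1/2+\delta}$. Such upper bounds produce one long plateau. Selecting it without knowing the rate also requires lower bounds, which exclude a longer plateau at a finer scale.

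Ratios of successive $k$-means costs go back at least to Hartigan (1975), and ratio rules are familiar in factor analysis (Ahn and Horenstein, 2013). Do et al. (2024) select $K_0$ from the dendrogram of an overfitted maximum likelihood estimate, using a criterion that depends on $n$. Our proofs use the comparison of prior volumes of Rousseau and Mengersen (2011) and the local geometry of Gassiat and van Handel (2014).

**Contributions and outline.** Table 1 summarizes our results.

- For identifiable finite mixtures with a Kullback–Leibler continuous kernel, we characterize the priors with full support that admit a consistent functional (Theorem 1). They include every such species sampling prior with infinitely many atoms and a diffuse base measure (Proposition 1).
- For Gibbs-type priors with $0\le\sigma<1$ and regular kernels on a compact space, exactly one plateau of the regularization path diverges in length (Theorem 2). This gives an explicit consistent functional that does not involve the rate, the prior, the kernel or the sample size.
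- In this setting, a fixed functional attains the optimal exponent for the smallest recoverable weight under Dirichlet and Pitman–Yor priors (Theorem 3).
- Theorem 2 covers some grossly misspecified models. A Gaussian mixture then counts sufficiently narrow, well separated subpopulations correctly, whatever their shapes (Proposition 2).

*Table 1: Consistency for $K_0$. Each entry holds under the conditions of the result cited. MH: Miller and Harrison (2014); GHN: Guha et al. (2021); ABAK: Alamichel et al. (2022).*

| Prior | Number of clusters | MTM, given a rate | Fixed functional |
|---|---|---|---|
| Dirichlet, Pitman–Yor | no [MH] | yes [GHN, ABAK] | explicit (Thms 2, 3) |
| Gibbs-type, $0<\sigma<1$ | no [ABAK] | yes (Thm 2) | explicit (Thm 2) |
| Infinite species sampling, full support | not studied here | needs a rate | exists (Thm 1, Prop. 1) |
| Multinomial, $K\ge2$ atoms, all $K_0\le K$ | no [ABAK] | yes [ABAK] | none (Prop. 1) |

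Section 2 introduces the models and the regularization path. Section 3 treats the existence of a consistent functional, and Section 4 treats the plateau rules. The proofs are in the appendices.

## 2 Mixture models, priors and regularization paths

### 2.1 Consistent functionals

Let $f(x\mid\theta)$, $\theta\in\Theta\subset\mathbb R^d$, be densities with respect to a measure $dx$ on a Euclidean space. Write $f_G=\int f(\cdot\mid\theta)\,G(d\theta)$, and $P_G$ for the corresponding law. In the model, $G\sim\Pi$ and the observations $X_{1:n}$ are i.i.d. $P_G$ given $G$. The posterior is given by Bayes' formula, and is set equal to the prior when that formula is undefined.

The actual data are i.i.d. with law $P$ and empirical measure $\mathbb P_n$. We write $G_0=\sum_{j\le K_0}w_j^0\delta_{\theta_j^0}$ for a measure with positive weights and distinct atoms. Statements in probability about $G$, including the notation $O_P$, refer to the joint law of the data and one posterior draw.

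A *functional* is a Borel map $\kappa$ from mixing measures to $\{1,2,\dots\}$. It depends neither on $n$ nor on the data. It is *consistent at $G_0$* if, when $P=P_{G_0}$,
$$\Pi\big(\kappa(G)=K_0\mid X_{1:n}\big)\to1\quad\text{in probability.}$$

### 2.2 Gibbs-type processes

A *species sampling prior* is the law of $G=\sum_iw_i\delta_{\theta_i}$, where the weights sum to one and the atoms are i.i.d. from a diffuse base measure $H$, independently of the weights.

We consider Gibbs-type priors with $0\le\sigma<1$ and, almost surely, infinitely many atoms. By Gnedin and Pitman (2006), each is a mixture, with respect to an arbitrary law $\pi$ on $(0,\infty)$, of one of the following two families.

- If $\sigma=0$, the family consists of the Dirichlet processes $\Pi_\alpha$ with concentration $\alpha$.
- If $0<\sigma<1$, let $\Gamma_1<\Gamma_2<\cdots$ be a unit-rate Poisson process. Put $\mu=\sum_i\Gamma_i^{-1/\sigma}\delta_{\theta_i}$, and let $T$ be the total mass of $\mu$, with stable density $g$. The family consists of the laws $\Pi_t$ of $\mu/T$ given $T=t$ (Pitman, 2003).

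The Pitman–Yor process corresponds to $\pi(dt)\propto t^{-\alpha}g(t)\,dt$. The normalized generalized gamma process corresponds to an exponential tilt of $g$.

### 2.3 Regularization path

For compact $\Theta$, put $e_0=1$ and let
$$e_k(G)=\frac1{(\operatorname{diam}\Theta)^2}\min_{c_1,\dots,c_k\in\Theta}\int\min_j|\theta-c_j|^2\,G(d\theta).$$
Up to normalization, this is the squared Wasserstein distance $W_2^2$ from $G$ to the measures with at most $k$ atoms.

The *regularization path* maps a tolerance $\omega\in(0,1)$ to $\min\{k:e_k\le\omega\}$. It is a deterministic counterpart of the MTM path of Alamichel et al. (2022). Its plateau at level $k$ is the interval $[e_k,e_{k-1})$. With $\lambda_k=1+\log(1/e_k)$, we measure the length of this plateau on two scales:
$$L_k=\log\frac{e_{k-1}}{e_k},\qquad L_k^*=\log\frac{\lambda_k}{\lambda_{k-1}}.$$
If $G$ has $K$ atoms, both lengths are infinite at $k=K$, and we set them to zero for $k>K$. Our three rules are
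$$\kappa=\arg\max_k\frac{L_k}k,\qquad \kappa^*=\arg\max_k\frac{L_k^*}k,\qquad \kappa^\dagger=\max\big\{k:L_k\ge k\sqrt{\lambda_{k-1}}\big\}.$$
Ties go to the smallest index, and a rule returns 1 when it is undefined. The first two select the longest plateau per component, and the third selects the last long plateau. On a finitely supported measure, all three return the number of atoms.

## 3 Existence of a consistent functional

**Condition 1.** The set $\Theta$ is open or closed. Distinct finitely supported mixing measures give distinct mixtures. Moreover, $\mathrm{KL}(f(\cdot\mid\theta),f(\cdot\mid\theta'))\to0$ whenever $\theta$ and $\theta'$ tend to a common point of $\Theta$.

This condition asks for neither compactness nor identifiability of infinite mixtures. It holds, for instance, for multivariate Gaussian kernels with unrestricted means and covariance matrices (Yakowitz and Spragins, 1968).

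Put $\operatorname{ord}(G)=k$ if $P_G=P_{G'}$ for some $G'$ with exactly $k$ atoms, and $\operatorname{ord}(G)=\infty$ if there is no such $k$.

**Theorem 1.** *Assume Condition 1, and let $\Pi$ have full weak support. A functional that is consistent at every finitely supported $G_0$ exists if and only if, for every such $G_0$,*
$$\Pi\big(\operatorname{ord}(G)\notin\{K_0,\infty\}\mid X_{1:n}\big)\to0\quad\text{in }P_{G_0}\text{-probability.}\tag{1}$$

The only obstruction is therefore posterior mass on *finite* mixtures of the wrong order.

**Proposition 1.** *Assume Condition 1.*

*(a) Under a species sampling prior with almost surely infinitely many atoms, $\operatorname{ord}(G)=\infty$ almost surely. If the prior has full weak support, some functional is consistent at every finitely supported $G_0$.*

*(b) Suppose that $G$ has exactly $K$ atoms almost surely. A functional that is consistent at every $G_0$ with $K$ atoms is consistent at no $G_0$ with fewer atoms.*

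A species sampling prior has full support if $H$ does and the largest weight is arbitrarily small with positive probability (Bissiri and Ongaro, 2014). With such an $H$, part (a) covers the Gibbs-type priors above and all homogeneous normalized random measures with infinitely many jumps. Part (b) applies to the multinomial processes, so in this respect they behave worse than their infinite limits.

The proofs are in Appendix A. We surround compact pieces of each finite model with neighbourhoods so thin that a posterior converging to an earlier piece, of a different order, rarely visits them. The exhaustion argument is in the spirit of Dembo and Peres (1994). The resulting functional depends on the prior and the kernel, and it is not explicit.

## 4 Consistency of plateau rules

### 4.1 Gibbs-type processes

Write $f_0=f_{G_0}$ and $s(\theta)=\min_j|\theta-\theta_j^0|^2$.

**Condition 2 (regularity).** The set $\Theta$ is compact and convex, and the $\theta_j^0$ are interior points. The measure $H$ has a bounded density, which is bounded away from zero near each $\theta^0_j$. The kernel is positive and three times continuously differentiable in $\theta$, and $\int F^3\,dP<\infty$, where
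$$F(x)=\frac{\max_{|b|\le3}\sup_\theta|\partial_\theta^bf(x\mid\theta)|}{\inf_\theta f(x\mid\theta)}.$$

We combine this with one of the next two conditions.

**Condition 3 (well-specified, strongly identifiable kernel).** We have $P=P_{G_0}$. Every polynomial in $\theta$ is a limit in $C^2(\Theta)$ of functions $\int\phi(x)f(x\mid\theta)\,dx$ with $\phi$ bounded.

Every location family satisfying Condition 2 has this approximation property. Indeed, for small $u$, the choice $\phi(x)=e^{i\langle u,x\rangle}$ gives a nonzero multiple of $e^{i\langle u,\theta\rangle}$, and finite differences in $u$ approximate the monomials. The Poisson kernel also has the property, because it generates the functions $\theta^xe^{-\theta}$.

**Condition 4 (misspecified kernel).** For some $c>0$ and all $\theta\in\Theta$,
$$\psi(\theta):=\int\frac{f(x\mid\theta)}{f_0(x)}\,P(dx)\le1-c\,s(\theta).$$
No nontrivial linear combination of the functions $f(\cdot\mid\theta_j^0)$ and their first derivatives in $\theta$ vanishes $P$-almost everywhere.

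The inequality $\psi\le1$ says that $G_0$ is the Kullback–Leibler projection of $P$ (Lindsay, 1983). Condition 4 asks that this projection be nondegenerate.

**Theorem 2.** *Let $\Pi$ be any Gibbs-type prior of Section 2.2. Assume Condition 2 and either Condition 3 or Condition 4.*

*(a) We have $L^*_{K_0}\to\infty$ in probability and $\sup_{k\ne K_0}L_k^*/k=O_P(1)$. Hence $\Pi(\kappa^*=K_0\mid X_{1:n})\to1$ in probability.*

*(b) Suppose that $\sigma>0$, or that $\sigma=0$ and the support of $\pi$ is bounded away from zero. Then, for some $a>0$, $L_{K_0}\ge a\log n$ with probability tending to one, and $\sup_{k\ne K_0}L_k/k=O_P(1)$. Hence $\Pi(\kappa=K_0\mid X_{1:n})\to1$ in probability.*

*(c) Under Condition 3, $W_2(G,G_0)$ is $O_P(n^{-(1-\sigma)/(4-2\sigma)})$ if $\sigma>0$, and $O_P((\log n/n)^{1/4})$ if $\sigma=0$.*

Part (a) makes no assumption on $\pi$. It includes Dirichlet processes with any prior on the concentration parameter.

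Part (c) also settles the Gibbs-type case for MTM. By Theorem 3.2 of Guha et al. (2021), MTM is consistent when its rate $\omega_n\to0$ satisfies $W_2(G,G_0)=o_P(\omega_n)$. Under Conditions 2 and 3, the choice $\omega_n=1/\log n$ therefore works for all these priors.

The proof is in Appendix B. It conditions on $t$ or $\alpha$, and separates a draw into $K_0$ large atoms and a remainder. The mass of the remainder depends strongly on the prior. However, the posterior cannot make the remainder much more clustered than it is a priori, so $e_k$ stays comparable to $e_{K_0}$ for each $k>K_0$. The unknown rate then cancels in the ratios.

### 4.2 Small components

**Theorem 3.** *Let $\Pi$ be a Dirichlet or Pitman–Yor process with fixed parameters, and assume Conditions 2 and 3. Keep the atoms of $G_0$ fixed, and let its weights depend on $n$, with*
$$\min_jw_j^0\ge n^{-1/2+\delta}$$
*for some $\delta>0$. Then $\Pi(\kappa^\dagger=K_0\mid X_{1:n})\to1$ in probability.*

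*If $K_0\ge2$ and $\delta=0$, no estimator that is consistent at every fixed finite mixture recovers $K_0$ along all such sequences.*

### 4.3 Misspecified kernels

Misspecification can make the posterior number of components diverge (Cai et al., 2021). The outcome is different when the kernel is wider than the subpopulations. Wide kernels are known to favour discrete projections in rate–distortion theory (Rose, 1994). Here the number of atoms is exactly right.

**Proposition 2.** *Take the kernel $N(\theta,I_d)$ and $P=\sum_{j\le K_0}p_jQ_j(\cdot-m_j)$, with $p_j>0$. Suppose that each $Q_j$ is absolutely continuous and compactly supported, and that for some $\eta<1$*
$$\int e^{\langle u,x\rangle}Q_j(dx)\le e^{\eta|u|^2/2}\quad\text{for all }u.$$
*There is $R$, depending only on the $p_j$ and $Q_j$, with the following property. If the $m_j$ are at least $R$ apart, and the compact convex set $\Theta$ contains the unit balls around them, then Condition 4 holds for a measure $G_0$ with exactly $K_0$ atoms, all interior to $\Theta$.*

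By Hoeffding's lemma, $Q_j$ may have any mean-zero density supported in a ball of radius less than one around the origin. If the density of $H$ is bounded above and below on $\Theta$, Condition 2 also holds, and Theorem 2 recovers the number of subpopulations.

## 5 Discussion

Inconsistency of $K_n$ does not prevent a nonparametric posterior from learning $K_0$ through a fixed parameter. For Gibbs-type priors, the small extra atoms are useful: they mark the resolution below which a draw should not be interpreted.

The explicit rules require compactness, and in the well-specified case strong identifiability. For Gaussian location–scale mixtures we prove only the existence result. Theorem 2 concerns the Wasserstein path on logarithmic scales, and makes no claim about the randomized MTM path on a linear grid. Proposition 2 does not cover outliers or subpopulations with heavier tails than the kernel. Finally, our results are asymptotic, and the finite-sample behaviour of the three rules remains to be studied.

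## A Proofs of the results of Section 3

**Proof of Theorem 1.** Enumerate the rectangles with rational vertices as $(A_l)$, and put $\rho(P,P')=\sum_l2^{-l}|P(A_l)-P'(A_l)|$. We apply $\rho$ to mixing measures through $G\mapsto P_G$.

The measures with exactly $k$ atoms have a $\sigma$-compact parameter set. We can therefore cover the finitely supported measures by sets $C_1,C_2,\dots$, where $C_i$ is the image of a compact set of parameters with exactly $k(i)$ atoms. By Pinsker's inequality, the parametrization is $\rho$-continuous. Hence $C_i$ is $\rho$-compact and $\operatorname{ord}$ is Borel. By identifiability, $\rho(C_i,C_l)>0$ when $k(i)\neq k(l)$.

*Step 1: an information bound.* Let $M_n=\int P_G^n\,d\Pi$. We claim that
$$I_n(i)=\sup_{G_0\in C_i}\mathrm{KL}(P^n_{G_0},M_n)$$
is finite and $o(n)$.

Fix $G_0\in C_i$ and $\varepsilon>0$. Choose disjoint relatively open balls $B_j\ni\theta_j^0$ within which all divergences between kernels are at most $\varepsilon$. The set $\mathcal U=\{G:G(B_j)>e^{-\varepsilon}w_j^0\text{ for all }j\}$ is open and contains $G_0$, so $\Pi(\mathcal U)>0$.

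Let $G'=\sum_jw_j'\delta_{\theta_j'}$ with $\theta_j'\in B_j$ and $w_j'<e^\varepsilon w_j^0$. The log-sum inequality and convexity give $\mathrm{KL}(P_{G'},P_G)\le3\varepsilon$ for $G\in\mathcal U$. Therefore
$$\mathrm{KL}(P_{G'}^n,M_n)\le3n\varepsilon-\log\Pi(\mathcal U).$$
Finitely many such neighbourhoods cover $C_i$, which proves the claim.

*Step 2: two uniform estimates.* We use a change of measure in the style of Barron (1999). Let $Q_n$ be the law of $(X_{1:n},G)$ in the model. Let $Q_n^{G_0}$ be its law when the data come from $P_{G_0}$ and $G$ is a posterior draw. The divergence of $Q_n^{G_0}$ from $Q_n$ is $\mathrm{KL}(P_{G_0}^n,M_n)$. By data processing, for every event $E$ and every $G_0\in C_i$,
$$Q_n^{G_0}(E)\le\frac{I_n(i)+\log2}{\log(1/Q_n(E))}.\tag{2}$$

By Hoeffding's inequality, an empirical measure is at $\rho$-distance more than $r$ from its sampling law with probability at most $Ce^{-cn}$, where $c$ and $C$ depend only on $r$. Applying (2) to $\{\rho(\mathbb P_n,P_G)>r\}$, and then the triangle inequality, gives
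$$\sup_{G_0\in C_i}Q_n^{G_0}\big(\rho(G,G_0)>2r\big)\to0.\tag{3}$$
For fixed $n$, (2) also gives
$$\sup_{G_0\in C_i}Q_n^{G_0}(G\in B)\to0\quad\text{as }\Pi(B)\to0.\tag{4}$$

*Step 3: construction.* Put
$$O_i=\{G:\operatorname{ord}(G)=\infty,\ \rho(G,C_i)<\delta_i\}.$$
As $\delta_i\downarrow0$, this set decreases to the empty set. Let $D_i$ be the union of the $C_l$ with $l<i$ and $k(l)\neq k(i)$.

First take $\delta_i<\rho(C_i,D_i)/2$. By (3), $\sup_{G_0\in D_i}Q_n^{G_0}(O_i)$ tends to zero, so it is at most $2^{-i}$ for all but finitely many $n$. Using (4), decrease $\delta_i$ until this bound holds for every $n$, and also $\Pi(O_i)\le2^{-i}$. By the Borel–Cantelli lemma, $\Pi$-almost every $G$ lies in finitely many $O_i$.

Set $\kappa_\Pi(G)=\operatorname{ord}(G)$ if this is finite. Otherwise, set $\kappa_\Pi(G)=k(i)$ for the last $i$ such that $G\in O_i$, and $\kappa_\Pi(G)=1$ if there is no such last index. For $G_0\in C_l$,
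$$Q_n^{G_0}\big(\operatorname{ord}=\infty,\ \kappa_\Pi\ne K_0\big)\le Q_n^{G_0}\big(\rho(G,G_0)\ge\delta_l\big)+\sum_{i>l,\ k(i)\ne K_0}Q_n^{G_0}(O_i).$$
The first term tends to zero by (3), and the sum does so by dominated convergence. Under (1), $\kappa_\Pi$ is therefore consistent.

*Step 4: necessity.* Let $\kappa'$ be a functional that is consistent at every finitely supported measure. Draw $G'$ from $\Pi$, the data from $P_{G'}$, and $G$ from the posterior. Then $G\sim\Pi$.

The variable $\operatorname{ord}(G')$ is almost surely a function of the infinite data sequence. Martingale convergence thus gives $\Pr(\operatorname{ord}(G)\ne\operatorname{ord}(G'))\to0$. Consistency and dominated convergence give $\Pr(\operatorname{ord}(G')<\infty,\ \kappa'(G)\ne\operatorname{ord}(G'))\to0$. Hence
$$\Pi(\operatorname{ord}<\infty,\ \kappa'\ne\operatorname{ord})=0.$$
The same holds for the posterior, so the probability in (1) is at most $\Pi(\kappa'\ne K_0\mid X_{1:n})$. ∎

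**Proof of Proposition 1.** (a) Identifiability implies that the kernels are linearly independent: split a vanishing combination into its positive and negative parts and normalize.

Fix $k$. Condition on the weights, ranked in decreasing order, and on all atoms except the first $k+1$. Suppose that $\operatorname{ord}(G)\le k$ for a set of values of $\theta_{1:k+1}$ of positive measure. Since $H$ is diffuse, this set contains two vectors $\theta,\theta'$ whose $2k+2$ entries are distinct. Then $\sum_{i\le k+1}w_i\{f(\cdot\mid\theta_i)-f(\cdot\mid\theta_i')\}$ is a combination of at most $2k$ kernels, which is impossible. So $\operatorname{ord}(G)=\infty$ almost surely, and (1) holds.

(b) Let $\kappa'$ be consistent at every measure with $K$ atoms. Then
$$\Pi(\kappa'=K)=\int\mathbb E_{G_0}\Pi(\kappa'=K\mid X_{1:n})\,\Pi(dG_0)\to1.$$
Thus $\kappa'=K$ almost surely under the prior, and hence under every posterior. ∎

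## B Proofs of the results of Section 4

Rescale the parameter so that $\operatorname{diam}\Theta=1$, and write $K=K_0$. Let $V_1,\dots,V_K$ be the Voronoi cells of the $\theta_j^0$. For a finite measure $\nu$, let $|\nu|$ be its mass, put $S(\nu)=\int s\,d\nu$, and define $e_k(\nu)$ as in Section 2.3.

Put $\gamma=1$ under Condition 3 and $\gamma=2$ under Condition 4. Define
$$D(G)=\sum_j|G(V_j)-w_j^0|+\sum_j\Big|\int_{V_j}(\theta-\theta_j^0)\,dG\Big|,\qquad\Delta=\max(D,S^{1/\gamma}).$$
Collapsing each cell to its centre and then correcting the weights shows that
$$e_K\le S\le\Delta,\qquad W_2^2(G,G_0)\le4\Delta.\tag{5}$$
A Taylor expansion in each cell gives
$$\Big|\int\varphi\,d(G-G_0)\Big|\le C\|\varphi\|_{C^2}(D+S).\tag{6}$$

Positive constants $c,C$ may change from line to line. They do not depend on $n$, $t$ or $\alpha$, except through an upper bound $\alpha_1$ on $\alpha$ where one is specified. Under Condition 3, the constants in Lemmas 1–3 do not depend on the weights $w_j^0$.

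### B.1 The likelihood

**Lemma 1.** *Let $R_n(G)=\prod_if_G(X_i)/f_0(X_i)$. For each $\varepsilon>0$ there are $c,C$ such that, for large $n$, with probability at least $1-\varepsilon$,*
$$C^{-1}e^{-Cn\Delta^2}\le R_n(G)\le Ce^{-cn\Delta^2}\quad\text{for all }G.\tag{7}$$

*Proof.* Put $u=f_G/f_0-1$. By (6), $|u|\le CF\Delta$. Also $1+u\ge1/F$.

For bounded $\phi$, the $\theta$-derivatives of $\phi f(\cdot\mid\theta)/f_0$ of order at most two are bounded by $CF$ and are $CF$-Lipschitz in $\theta$. The maximal inequality for such classes (van der Vaart, 1998, Example 19.7 and Corollary 19.35) bounds the expected $C^2$ norm of $\theta\mapsto(\mathbb P_n-P)\{\phi f(\cdot\mid\theta)/f_0\}$ by $C/\sqrt n$. So, for any fixed finite family of bounded $\phi$, with probability at least $1-\varepsilon/2$,
$$\mathbb P_nF^3\le C,\qquad|(\mathbb P_n-P)(\phi u)|\le C\Delta/\sqrt n\quad\text{for all }G.\tag{8}$$

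Let $h(y)=y-\log(1+y)$, which is convex and increasing for $y\ge0$. We have $u-Fu^2\le\log(1+u)\le u-h(|u|)$. Jensen's inequality and (8) with $\phi=1$ give
$$Pu-\frac{C\Delta}{\sqrt n}-C\Delta^2\le\frac{\log R_n}n\le Pu+\frac{C\Delta}{\sqrt n}-h(\mathbb P_n|u|).\tag{9}$$

*Under Condition 3*, $Pu=0$. Choose smooth functions $\zeta_j$ supported in $V_j$ and equal to one near $\theta_j^0$. Consider the finite family formed by $\prod_j|\theta-\theta_j^0|^2$, the $\zeta_j$, and the coordinates of $(\theta-\theta_j^0)\zeta_j(\theta)$. Its first member is at least $cs$, and $|\zeta_j-1_{V_j}|\le Cs$. Hence, over this family,
$$\max_\varphi\Big|\int\varphi\,d(G-G_0)\Big|\ge c\Delta.$$
By (6), this inequality survives a sufficiently close $C^2$ approximation of the family. Condition 3 therefore provides finitely many bounded $\phi$ with $\max_\phi|P(\phi u)|\ge c\Delta$. By (8), $\mathbb P_n|u|\ge c\Delta$ for large $n$.

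*Under Condition 4*, the identity $\int\psi\,dG_0=1$ forces $\psi(\theta_j^0)=1$. These points are interior maxima of the $C^2$ function $\psi$, so $-CS\le Pu\le-cS$. The first-order Taylor part of $u$ is a combination of the functions in Condition 4, divided by $f_0$, whose coefficient vector has norm comparable to $D$. The remainder is at most $CFS$. Linear independence and the uniform law of large numbers on a finite-dimensional sphere give $\mathbb P_n|u|\ge(cD-CS)_+$ for all $G$, with probability tending to one. Since $D$ is bounded, $S+(cD-CS)_+^2\ge c\Delta^2$.

In both cases, $h(y)\ge cy^2$ on bounded sets. Thus (9) places $\log R_n$ between $-Cn\Delta^2-C\sqrt n\Delta$ and $-cn\Delta^2+C\sqrt n\Delta$, which gives (7). ∎

### B.2 The prior

Write $\Pi_\bullet$ for either $\Pi_t$ or $\Pi_\alpha$. For $\sigma>0$, put $\beta=\sigma/(1-\sigma)$ and $\tau=\min(1,1/t)$. The stable density is continuous and positive, with $g(t)\sim ct^{-1-\sigma}$ at infinity and $\log g(t)\sim-Ct^{-\beta}$ at zero (Zolotarev, 1986). Therefore
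$$ct^{-1-\sigma}e^{-Ct^{-\beta}}\le g(t)\le Ct^{-1-\sigma}\quad\text{for all }t>0.\tag{10}$$

We use the following Palm formula. Let $\Phi\ge0$ be a function of $j$ weighted atoms and of the measure that remains after deleting them. Summing over ordered $j$-tuples of distinct atoms of $G\sim\Pi_\bullet$,
$$\mathbb E\sum\Phi=\Lambda_j\,\mathbb E\int\Phi\big((w_l,\theta_l)_{l\le j},\nu\big)\prod_{l\le j}w_l^{-1-\sigma}\,dw_1\cdots dw_{j-1}\,H^j(d\theta).\tag{11}$$
The integral is over positive weights with sum $1-|\nu|$. The constant $\Lambda_j$ and the random measure $\nu$ are as follows.

- For $\Pi_t$, $\Lambda_j=(\sigma t^{-\sigma})^j/(tg(t))$ and $\nu=\mu/t$, with $\mu$ unconditioned.
- For $\Pi_\alpha$, $\Lambda_j=\alpha^{j-1}$ and $\nu=UG'$, where $G'\sim\Pi_\alpha$ and, independently, $U^\alpha$ is uniform on $(0,1)$.

To derive (11), recall from Perman et al. (1992) that, given $T=t$, the first $j$ jumps in size-biased order have density
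$$\frac{g(t_j)}{g(t)}\prod_{l\le j}\frac{\sigma x_l^{-\sigma}}{t_{l-1}},\qquad t_l=t-x_1-\dots-x_l.$$
The remaining jumps are distributed as those of $\mu$ given $T=t_j$. Divide by the selection probability $\prod_l x_l/t_{l-1}$, and change variables from $x_j$ to $t_j$. For the Dirichlet process, stick-breaking similarly gives the intensity $\alpha^j(1-\sum w_l)^{\alpha-1}\prod w_l^{-1}$.

In both cases $\Lambda_1\ge c$. For $\Pi_t$, (10) also gives $\Lambda_K\ge ct^{-\sigma(K-1)}$ and $\Lambda_1\le Ce^{Ct^{-\beta}}$.

**Lemma 2.** *Let $N\ge1$.*

*(a) If $\sigma>0$, put $q=2/d+1/\beta$. Both for $G\sim\Pi_t$ and for $\mu/t$, with probability at least $1-4e^{-N}$,*
$$e_k\ge c\tau N^{-1/\beta}k^{-q}\quad\text{for all }k\ge1.$$

*(b) For $G\sim\Pi_\alpha$ with $\alpha\le\alpha_1$, with probability at least $1-Ce^{-N}$, we have $e_k\ge e^{-CNk/\alpha}$ for all $k\ge1$.*

*Proof.* Condition on the ranked masses $y_1\ge y_2\ge\cdots$. Use a grid of side $ck^{-1/d}$, with $c$ so small that any $3^dk$ cubes have total $H$-mass at most $1/4$. At most $Ck$ cubes meet $\Theta$.

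For any $k$ centres, the points closer than $ck^{-1/d}$ to a centre lie in a union $E$ of at most $3^dk$ cubes. There are at most $2^{Ck}$ such unions. More than half of the first $i$ atoms fall in a given $E$ with probability at most $e^{-i/8}$. So there is an integer $A$ such that, for each $l\ge k$, with probability at least $1-e^{-l}$, this happens for no $E$ and no $i\ge Al$. Summation by parts then bounds the mass outside every $E$ from below by $\frac12\sum_{i>Al}y_i$. Hence
$$e_k\ge ck^{-2/d}\sum_{i>Al}y_i.\tag{12}$$

We now bound the tail sums. For $\mu$, we have $\sum_{i>l}y_i\ge l\,\Gamma_{2l}^{-1/\sigma}$ and $\Pr(\Gamma_{2l}>6l)\le e^{-l}$. With $c_\sigma=6^{-1/\sigma}$,
$$\Pr\Big(\sum_{i>l}y_i<c_\sigma l^{-1/\beta}\Big)\le e^{-l}.\tag{13}$$

For $\Pi_t$, take a large constant $A'$ and put
$$l'=\lceil A'l\max(1,t^{-\beta})\rceil,\qquad x=c_\sigma(l')^{-1/\beta}/t.$$
Then $c\tau l^{-1/\beta}\le x\le1/2$. If $\sum_{i>l}y_i<x$, the largest weight is at least $1/(2l)$, and after deleting it the tail sum beyond rank $l'$ is less than $x$. By (11) with $j=1$ and (13), this event has probability at most
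$$\Lambda_1(2l)^2e^{-l'}\le Cl^2\exp(Ct^{-\beta}-l')\le e^{-l},$$
provided that $A'$ is large enough.

For $\Pi_\alpha$, let $v_i\sim\mathrm{Beta}(1,\alpha)$ be the stick-breaking variables. The ranked tail beyond $l$ is at least the smallest of the first $l+1$ sticks. It is therefore at least $\min_{i\le l+1}v_i\prod_{i\le l+1}(1-v_i)$. The product has the law of $e^{-\Gamma_{l+1}/\alpha}$, and $\Pr(v_i<e^{-2l})\le Ce^{-2l}$. So the tail is at least $e^{-Cl/\alpha}$ with probability at least $1-Ce^{-l}$.

Finally, apply (12) with $l=\lceil Nk\rceil$, apply the tail bounds at rank $Al$, and sum the failure probabilities over $k$. ∎

Put
$$\underline w=\min_jw_j^0,\qquad m=K(d+1)-1,\qquad\Lambda=\Lambda_K\prod_j(w_j^0)^{-1-\sigma-d}.$$
Given $b\in(0,1)$, call $G$ *anchored* if each $V_j$ contains an atom of weight at least $bw_j^0$. In that case, let $G^-$ be the measure left after deleting the heaviest atom of each cell. Placing centres at the deleted atoms, and using monotonicity, gives
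$$e_K(G)\le|G^-|,\qquad e_k(G)\ge e_k(G^-).\tag{14}$$

**Lemma 3.** *There is $c_0>0$ such that the following hold for $r\le r_0:=c_0\underline w$.*

*(a) $\Pi_\bullet(\Delta\le r)\ge c\Lambda r^m\Pr(|\nu|\le cr^\gamma)$.*

*(b) For every $b$ and every Borel set $E$,*
$$\Pi_\bullet(\Delta\le r,\text{ anchored},\ G^-\in E)\le C_b\Lambda r^m\Pr\big(\nu\in E,\ S(\nu)\le r^\gamma\big).$$

*(c) For every $A>0$ there is $b$ such that*
$$\Pi_\bullet(\Delta\le r,\text{ not anchored})\le C_A\Lambda(r/\underline w)^A.$$

*Proof.* (a) In (11) with $j=K$, impose
$$|\nu|\le cr^\gamma,\qquad|w_j-w_j^0|\le cr\ \ (j<K),\qquad|\theta_j-\theta_j^0|\le cr/w_j^0\ \ (j\le K).$$
For small $c$, these constraints imply $\Delta\le r$ and $w_j/w_j^0\in[1/2,2]$ for all $j$. At most one tuple of atoms of a given $G$ satisfies them. Integrating gives the bound.

(b) Apply (11) to the deleted atoms. Given $\nu$, the constraint $D\le r$ confines each $w_j$ to an interval of length $2r$. Given also $w_j$, it confines $\theta_j$ to a ball of radius $r/(bw_j^0)$. Finally, $w_j^{-1-\sigma}\le(bw_j^0)^{-1-\sigma}$ and $S(\nu)\le S(G)\le r^\gamma$.

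(c) Take $c_0\le1/16$. Let $B$ be the union of the balls of radius $(r/\underline w)^{1/4}$ around the $\theta_j^0$. If $\Delta\le r$, then $G(B^c)\le\sqrt{r\underline w}\le\underline w/4$ and $G(V_j)\ge w_j^0/2$.

Suppose that all atoms in $V_j$ are lighter than $bw_j^0$. The total mass $W$ of all atoms of $G$ lighter than $bw_j^0$ is then at least $w_j^0/2$, and at least half of this mass falls in $B$. Conditionally on the weights, Chernoff's inequality bounds the probability of this event by
$$\min\{1,2eH(B)\}^{W/(2bw_j^0)}\le\{C(r/\underline w)^{d/4}\}^{1/(4b)}.$$
For small $b$, the sum of these bounds over $j$ is at most $C_A(r/\underline w)^A$.

The event $\Delta\le r$ also constrains the weights alone. Summing over distinct indices,
$$\chi:=\sum w_{i_1}\cdots w_{i_K}\ge\prod_jG(V_j)\ge\prod_j(w_j^0/2).$$
By (11) and the Dirichlet integral, with the expectations restricted to $|\nu|<1$,
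$$\mathbb E\chi=C\Lambda_K\,\mathbb E(1-|\nu|)^{K(1-\sigma)-1}\le C\Lambda_K\,\mathbb E(1-|\nu|)^{-\sigma}=C\Lambda_K/\Lambda_1.$$
The last equality is (11) with $j=1$ and $\Phi=w_1$. By Markov's inequality, the constraint on the weights has probability at most $C\Lambda$. Multiplying by the conditional bound proves (c). ∎

### B.3 The posterior

Define
$$Y(G)=\sup_{k>K}\frac1k\log\frac{e_K}{e_k}.$$
Put $\epsilon_n=n^{-1/(2+\gamma\beta)}$ in the setting of Theorem 2 with $\sigma>0$. Put $\epsilon_n=\sqrt{\log n/n}$ if $\sigma=0$, and also in the setting of Theorem 3.

**Lemma 4.** *In the settings of Theorems 2 and 3, $\Delta=O_P(\epsilon_n)$ and $Y/\lambda_K=O_P(1)$. If $\sigma>0$, or if the support of $\pi$ is bounded away from zero, then $Y=O_P(1)$.*

*Proof.* It suffices to bound posterior probabilities uniformly over data satisfying (7), for large $n$. In both settings, $\underline w\ge n^{-1/2+\delta}$ for some $\delta>0$, and $\epsilon_n=o(r_0)$.

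Write $Z_\bullet(\mathcal A)=\int_{\mathcal A}R_n\,d\Pi_\bullet$. Let $Z_\bullet$ be the total integral, and put $Z=\int Z_\bullet\,d\pi$. The posterior probability of $\mathcal A$ is $Z^{-1}\int Z_\bullet(\mathcal A)\,d\pi$. We shall prove that
$$Z\ge\exp(-Cn\epsilon_n^2).\tag{15}$$
Together with (7), this gives $\Delta=O_P(\epsilon_n)$. We may therefore intersect every event below with $\{\Delta\le r_0\}$.

If $\Pi_\bullet(\mathcal A,\Delta\le r)\le Qr^p$ for all $r\le r_0$, then (7) and integration by parts give
$$Z_\bullet(\mathcal A,\Delta\ge r)\le CQn^{-p/2}e^{-cnr^2}\quad(r\ge0),\tag{16}$$
uniformly for bounded $p$. Once $A$, and hence $b$, is fixed, Lemma 3 yields
$$Z_\bullet(\text{anchored},\ G^-\in E,\ \Delta\ge r)\le C\Lambda n^{-m/2}e^{-cnr^2}\Pr(\nu\in E),\tag{17}$$
$$Z_\bullet(\text{not anchored})\le C\Lambda n^{-\delta A}.\tag{18}$$
The lower bounds on $Z_\bullet$ below do not involve $b$.

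**The case $\sigma>0$.** Define $r_t$, $N_t$ and $\xi_t$ by
$$N_t=nr_t^2=\max\{1,(\tau/r_t^\gamma)^\beta\},\qquad\xi_t=\tau N_t^{-1/\beta}.$$
Then $n^{-1/2}\le r_t\le n^{-1/(2+\gamma\beta)}$, with equality on the right if $t\le1$. Also, $\xi_t=r_t^\gamma$ if $N_t>1$, and $\xi_t=\tau$ otherwise.

Fix $t_0\le1\le t_1$ with $\pi([t_0,t_1])>0$. For $t\ge t_0$, we have $tr_t^\gamma\ge t_0N_t^{-1/\beta}$, so (10) gives $\Pr(T\le ctr_t^\gamma)\ge e^{-CN_t}$. By (7) and Lemma 3(a),
$$Z_t\ge\Lambda n^{-m/2}e^{-CN_t}\qquad\text{if }t\ge t_0\text{ and }r_t\le r_0.\tag{19}$$
For Theorem 2, integrating over $[t_0,t_1]$ proves (15). For Theorem 3, integrate over $[n,2n]$ instead. There $N_t=1$ and $\Lambda\ge n^{-C}$, and this interval has Pitman–Yor mass at least $n^{-C}$.

For $M\ge1$, consider the event
$$\mathcal G_t=\big\{e_K\le M^2\xi_t\ \text{ and }\ e_k\ge c\,\xi_tM^{-1/\beta}k^{-q}\text{ for all }k\ge1\big\}.$$
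On $\mathcal G_t$ we have $Y\le C(1+\log M)$, whatever the value of $t$. It therefore suffices to find, for each $\varepsilon>0$, a value of $M$ such that for large $n$
$$Z_t(\mathcal G_t^c)\le\varepsilon(Z_t+Z)\quad\text{for all }t.\tag{20}$$
Integrating (20) over $\pi$ then proves that $Y=O_P(1)$.

*Suppose that $N_t>\log n$.* We claim that $Z_t+Z\ge e^{-CN_t}$. This follows from (15) in the setting of Theorem 3, and also when $t\le1$. In the remaining case, $1/t=\tau\ge r_t^\gamma\ge1/n$. Hence $\Lambda\ge n^{-C}$, and (19) proves the claim.

If $e_K>M^2\xi_t$, then $\Delta>Mr_t$, because $e_K\le S\le\Delta^\gamma$. By (7), and Lemma 2(a) with $N=MN_t$,
$$Z_t(\mathcal G_t^c)\le Ce^{-cM^2N_t}+Ce^{-MN_t}.$$
This proves (20) for large $M$.

*Suppose that $N_t\le\log n$.* For large $n$, we have $t>1$ and $r_t\le r_0$, so (19) applies. In particular, $Z_t\ge\Lambda n^{-C}$. Choose $A$ so large that (18) is $o(Z_t)$, uniformly in $t$.

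For anchored $G$, we use (14) and (17).

- By Lemma 2(a) for $\nu=\mu/t$, failure of the lower bounds in $\mathcal G_t$ contributes at most $C\Lambda n^{-m/2}e^{-MN_t}$.
- If $N_t>1$, failure of the upper bound implies $\Delta>Mr_t$. It contributes at most $C\Lambda n^{-m/2}e^{-cM^2N_t}$.
- If $N_t=1$, failure of the upper bound implies $|G^-|>M^2/t$. It contributes at most $C\Lambda n^{-m/2}\Pr(T>M^2)$.

Comparison with (19) proves (20) for large $M$. Since $\lambda_K\ge1$, this completes the case $\sigma>0$.

**The case $\sigma=0$.** Lemma 3(a) with $r=n^{-1/2}$ and (7) give
$$Z_\alpha\ge c\Lambda n^{-m/2}(cn^{-\gamma/2})^\alpha.\tag{21}$$
Integrating over a compact interval of positive $\pi$-mass proves (15).

Under $\Pi_\alpha$, the identity of Cifarelli and Regazzini (1990) reads
$$\mathbb E(1+S/y)^{-\alpha}=\exp\Big\{-\alpha\int\log(1+s/y)\,dH\Big\}.$$
Since $\log s$ is $H$-integrable, Markov's inequality gives
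$$\Pi_\alpha(S\le y)\le(Cy)^\alpha\quad\text{for all }\alpha,y>0.\tag{22}$$
We may restrict attention to $\{\Delta\le n^{-1/3}\}$. On this event, (7), (15) and (22) show that the posterior mass of $\{\alpha>\alpha_1\}$ tends to zero if $\alpha_1$ is large. From now on, $\alpha\le\alpha_1$.

We need a slightly stronger form of (22). One stick-breaking step writes $S$, in law, as $v\,s(\theta)+(1-v)S'$. Here $v\sim\mathrm{Beta}(1,\alpha)$, $\theta\sim H$, $S'$ is a copy of $S$, and the three are independent. Put $\alpha'=(\alpha-1/4)_+$. For all $x>0$, we have $H(s\le x)\le C\sqrt x$ and $\Pr(S'\le x)\le(Cx)^{\alpha'}$. Hence, for $y\le1$,
$$\Pi_\alpha(S\le y)\le Cy^{1/2+\alpha'}\,\mathbb E\big[v^{-1/2}(1-v)^{-\alpha'}\big]\le Cy^{\alpha+1/4},$$
because the expectation equals $\alpha\,\mathrm B(1/2,\alpha-\alpha')$, which is bounded. Thus $\mathbb ES^{-\alpha-1/8}\le C$, and the variables $S^{-\alpha}$ are uniformly integrable over $\alpha\le\alpha_1$.

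By (21), we can choose $A$ so that (18) is $o(Z_\alpha)$, uniformly in $\alpha$. For a Borel set $E$ of probability measures, integrating out $U$ gives
$$\Pr\big(G'\in E,\ US(G')\le r^\gamma\big)\le r^{\gamma\alpha}\,\mathbb E\big[S(G')^{-\alpha}1_E(G')\big].$$
Now use Lemma 3(b), then (16) with $p=m+\gamma\alpha$, and finally (21). We obtain
$$Z_\alpha\big(\text{anchored},\ G^-/|G^-|\in E\big)\le CZ_\alpha\,\mathbb E\big[S(G')^{-\alpha}1_E(G')\big].$$

Take $E$ to be the exceptional event of Lemma 2(b) with $N=M$. By uniform integrability, the right side is at most $\varepsilon Z_\alpha$ for large $M$. Outside this event, (14) gives
$$\frac{e_k(G)}{e_K(G)}\ge e_k\big(G^-/|G^-|\big)\ge e^{-CMk/\alpha}.$$
So $\alpha Y=O_P(1)$ under the joint posterior of $(\alpha,G)$. If the support of $\pi$ is bounded away from zero, it follows that $Y=O_P(1)$.

For general $\pi$, it remains to show that $1/(\alpha\lambda_K)=O_P(1)$. If $\alpha\log n\ge1$, then $\Delta\le n^{-1/3}$ gives $\alpha\lambda_K\ge1/3$. If $\alpha\log n<1$, then (21) gives $Z_\alpha\ge c\Lambda n^{-m/2}$. For anchored $G$, the inequality $\alpha\lambda_K<z$ implies $|G^-|^\alpha>e^{-z}$. Since $\Pr(U^\alpha>e^{-z})\le z$, (17) bounds the contribution of this event by $CzZ_\alpha$. Letting $z\downarrow0$ finishes the proof. ∎

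### B.4 Proofs of the main statements

**Proof of Theorem 2.** Part (c) follows from Lemma 4 and (5).

Each $\sqrt{e_k}$ is 1-Lipschitz for $W_2$. Hence $e_{K-1}(G)\to e_{K-1}(G_0)>0$ in probability, whereas $e_K(G)=O_P(\epsilon_n)$. It follows that the lengths with $k<K$ are bounded in probability. It also follows that $L_K^*\to\infty$, and that $L_K\ge a\log n$ with probability tending to one for some $a>0$.

For $k>K$,
$$L_k\le kY,\qquad L_k^*\le\log\frac{\lambda_k}{\lambda_K}\le\frac{kY}{\lambda_K}.$$
Lemma 4 now gives the bounds on the suprema in (a) and (b). In each case, $K$ is the unique maximizer with probability tending to one. ∎

**Proof of Theorem 3.** Any $K-1$ centres miss one of the $\theta_j^0$ by at least half their minimal separation. Thus $e_{K-1}(G_0)\ge c\underline w$. By Lemma 4 and (5), both $e_K(G)$ and $W_2^2(G,G_0)$ are $O_P(\sqrt{\log n/n})$. With probability tending to one, we therefore have
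$$e_{K-1}(G)\ge c\underline w,\qquad L_K\ge\frac\delta2\log n,\qquad\lambda_{K-1}\le\log n.$$
So $k=K$ satisfies the inequality that defines $\kappa^\dagger$.

For every $k>K$, we have $L_k/k\le Y=O_P(1)$, while $\lambda_{k-1}\ge\lambda_K\to\infty$. With probability tending to one, no larger $k$ satisfies the inequality, and $\kappa^\dagger=K$.

For optimality, let $G_1$ have fixed positive weights on the first $K-1$ atoms, and take
$$G_0=(1-n^{-1/2})G_1+n^{-1/2}\delta_{\theta_K^0}.$$
Condition 2 gives $\chi^2(P_{G_0},P_{G_1})\le C/n$. The likelihood ratio of the sample then has second moment at most $e^C$ under $P_{G_1}^n$. By the Cauchy–Schwarz inequality, an estimator that is consistent at $G_1$ also returns $K-1$ with probability tending to one under $P^n_{G_0}$. ∎

**Proof of Proposition 2.** Let $\phi$ be the standard normal density. The assumption implies that $Q_j$ has mean zero and covariance at most $\eta I_d$. Consider the compact family
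$$G=\sum_jq_j\delta_{m_j+a_j},\qquad|a_j|\le1,\quad q_j\ge p_j/2,\quad\sum_jq_j=1.$$
As $R\to\infty$, uniformly over this family and over $x$ in the support of $Q_j$,
$$f_G(m_j+x)=q_j\phi(x-a_j)(1+o(1)).$$
Consequently,
$$\int\log f_G\,dP=\sum_jp_j\big(\log q_j-|a_j|^2/2\big)+\text{constant}+o(1).$$
Let $G_0$ maximize the left side over the family. Then $(q,a)\to(p,0)$, so the maximizer is interior for large $R$. Its first-order conditions, together with $\int\psi\,dG_0=1$, give $\psi(\theta_j^0)=1$ and $\nabla\psi(\theta_j^0)=0$.

We also have $f_0(m_j+x)=p_j\phi(x)(1+o(1))$ on the support of $Q_j$. Therefore, uniformly on $\mathbb R^d$ and together with two derivatives,
$$\psi(\theta)=\sum_j\psi_j(\theta-m_j)+o(1),\qquad\psi_j(u)=e^{-|u|^2/2}\int e^{\langle u,x\rangle}Q_j(dx).$$
Each $\psi_j$ is at most $e^{-(1-\eta)|u|^2/2}$. Its Hessian at zero is at most $-(1-\eta)I_d$, and its derivatives vanish at infinity.

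It follows that, for large $R$, the function $\psi$ is uniformly strongly concave on balls of a fixed small radius around the $m_j$, and is at most $1-c$ outside them. These balls contain the $\theta_j^0$. Since $\Theta$ is bounded, $\psi\le1-cs$ on $\Theta$.

Finally, a nontrivial combination of Gaussian densities with distinct means and of their first derivatives is a nonzero analytic function. Its zero set is Lebesgue-null, and hence $P$-null. This verifies Condition 4. ∎
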